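# A DICHOTOMY FOR AFFINE VARIATIONAL INEQUALITIES WITH L-MATRICES

Claude

*Autonomous unpublished manuscript*

We determine the polyhedra $C$ on which the pivotal method of Cao and Ferris processes every affine variational inequality whose matrix is an $L$-matrix with respect to $\operatorname{rec}C$ and is invertible on $\operatorname{lin}C$. They are exactly those that, after their lines are factored out, have no *strip*, that is, no two-dimensional face with two parallel unbounded edges. On every other polyhedron some feasible problem of this kind has no solution, contrary to the published theorem. Moreover, solvability is NP-hard on any polynomial-time constructible sequence of polyhedra with given strips, one of each large dimension modulo lines. This holds even for feasible problems with copositive $L$-matrices whose symmetric parts have at most one negative eigenvalue. If $C$ may vary subject to $\operatorname{rec}C=\mathbb R^n_+$, one explicit, nearly monotone $L$-matrix per dimension suffices. Finally, on every pointed polyhedron of dimension $n\ge2$, and for every prescribed ray start, some symmetric positive definite problem makes the method cross at least $2^{n-2}$ cells.

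**1. Introduction.** Given a nonempty polyhedron $C\subset\mathbb R^n$, a square matrix $A$ and a vector $a$, the affine variational inequality asks for $z\in C$ with

$$\text{(AVI)}\qquad \langle Az-a,\,z'-z\rangle\ge0,\quad\forall z'\in C.$$

Let $K$ be the recession cone of $C$ and $K^D$ its dual. Every solution satisfies the linear system

$$\text{(FS)}\qquad z\in C,\qquad Az-a\in K^D.$$

The problem is *feasible* if (FS) has a solution. An algorithm *processes* (AVI) if it finds a solution whenever the problem is feasible.

Eaves (1971) showed that on $C=\mathbb R^n_+$ Lemke's method processes a large class of matrices, the class $L$. Cao and Ferris (1996) extended the class to arbitrary cones, and the method to arbitrary polyhedra. Their Theorem 4.4 asserts that the method processes (AVI) whenever $A$ is an $L$-matrix with respect to $K$ and is invertible on the lineality space of $C$. Kim, Huber and Ferris (2018) deduce the same assertion for the solver PathAVI.

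The assertion fails already on $\mathbb R_+\times[0,1]$ (Example 2.5). We ask what remains of it, polyhedron by polyhedron, and find two cases. If $C$ has no strip, the assertion is true, and solvability is decided by one linear program. If $C$ has a strip, the assertion is false, and $L$-matrix problems *on this same $C$* encode every Boolean 3-CNF formula of size up to a constant multiple of the dimension modulo lines. Thus, unless NP = coNP, the theorem cannot be repaired by replacing infeasibility of (FS) with another short, efficiently checkable certificate. The analysis also gives an exponential bound for the positive definite case on every pointed polyhedron.

The closest earlier lower bounds concern the orthant or specially built sets. Chung (1989) proved that linear complementarity is NP-complete, and Kojima, Megiddo, Noma and Yoshise (1991) did so for $P_0$-matrices. By Eaves' theorem, such results on the orthant cannot extend to $L$-matrices unless P = NP. Exponentially long paths were constructed on the orthant by Murty (1978) and Fathi (1979), and for special parametric programs by Gärtner, Jaggi and Maria (2012) and Black and Xue (2026). Anagnostides, Panageas and Yan (2026) relate the complexity of variational inequalities to the shape of the set for $\ell_p$ balls, where solutions always exist. In all but one of our lower bounds, the polyhedron is prescribed and only $A$ and $a$ are ours to choose.

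Three of our tools come from elsewhere. Simulating a circuit by a quadratic with rapidly decreasing weights is a technique of Fearnley, Goldberg, Hollender and Savani (2023), who trace the weights to Krentel (1990). Disser and Skutella (2019) used a pivoting path to enumerate the candidate solutions of an NP-hard problem. Our rescaling of a polyhedron towards an orthant is an elementary, quantitative form of the degenerations of convex sets studied by Benzécri (1960).

Polyhedra without strips are treated in §2. The approximation lemmas are in §3, and §4 applies them to polyhedra with a strip. Nearly monotone and positive definite matrices are the subject of §5. Changes of coordinates and the removal of lines are deferred to Appendix A.

We use the following conventions. For a nonempty face $F$ of $C$, $N_F$ is the normal cone to $C$ on $\operatorname{ri}F$. A polyhedron is *pointed* if it contains no line, and the *essential dimension* of $C$ is $\dim C-\dim\operatorname{lin}C$. A matrix $A$ is *copositive* on $K$ if $\langle z,Az\rangle\ge0$ on $K$. It is *invertible on* a subspace with basis matrix $W$ if $W^TAW$ is invertible. The vector of ones is $\mathbf 1$, the $i$th unit vector is $\mathbf 1_i$, and $x_+=\max\{x,0\}$ componentwise. Statements about running time refer to rational data in binary, with $C$ given by linear inequalities. Standard facts about polyhedra and linear programming are taken from Schrijver (1986).

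**2. Polyhedra without strips.** We first recall the matrix class, from Cao and Ferris (1996, Definition 4.2).

DEFINITION 2.1. $A$ is an *$L$-matrix* with respect to a polyhedral cone $K$ if the following hold.

(a) If $q\in\operatorname{ri}K^D$, $z\in K$, $Az+q\in K^D$ and $\langle z,Az+q\rangle=0$, then $z\in\operatorname{lin}K$.

(b) If $0\ne z\in K$, $Az\in K^D$ and $\langle z,Az\rangle=0$, then there is $z'\neq0$ in the smallest face of $K$ containing $z$ such that $-A^Tz'$ lies in the smallest face of $K^D$ containing $Az$.

We call $A$ *admissible* for $C$ if it is an $L$-matrix with respect to $\operatorname{rec}C$ and is invertible on $\operatorname{lin}C$.

A *strip* of a pointed polyhedron is a two-dimensional face whose recession cone is a half-line. Equivalently, it is a two-dimensional face with two parallel unbounded edges. By a strip of a general polyhedron $C$ we mean a strip of $C\cap(\operatorname{lin}C)^\perp$.

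LEMMA 2.2. *For a pointed polyhedron $C$, the following are equivalent:*

(a) *no two distinct unbounded edges of $C$ are parallel;*

(b) *$C$ has no strip;*

(c) *$-N_F$ is a face of $K^D$ for every unbounded face $F$ of $C$.*

PROOF. Clearly (a) implies (b). Assume (b), and let $F$ be an unbounded face. Since $\operatorname{rec}F$ is a nonzero face of $K$, it contains an extreme ray $\mathbb R_+r$ of $K$. Let $p$ be the orthogonal projection onto $r^\perp$, and let $P=p(C)$. The cone $\operatorname{rec}P=p(K)$ is pointed because the ray is extreme.

A face of $C$ has $r$ as a recession direction exactly when the vectors exposing it are orthogonal to $r$. These faces are therefore the sets $C\cap p^{-1}(G)$, where $G$ is a face of $P$. Such a face has dimension $\dim G+1$, and its normal cone is that of $G$, computed in $r^\perp$.

A bounded edge $G$ would give a strip. The graph of vertices and bounded edges of $P$ is connected, so $P$ has just one vertex and is a translate of $p(K)$. The negatives of its normal cones are then faces of $K^D\cap r^\perp$, which is a face of $K^D$. This proves (c).

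Assume (c). If $F$ is an unbounded edge with direction $r$, then $-N_F$ is a face of $K^D$ of dimension $n-1$ contained in $K^D\cap r^\perp$. Hence it equals $K^D\cap r^\perp$. Distinct faces have distinct normal cones, so (a) holds. □

The pivotal method works with the normal map $A_C(x)=A\pi_C(x)+x-\pi_C(x)$, where $\pi_C$ is the Euclidean projection. This map is affine on each *cell* $F+N_F$ (Robinson 1992). After removing lines and equations from $C$, the method selects a *ray start*: a vertex $x_e$ and a vector $e\in\operatorname{int}N_C(x_e)$. It follows the solutions of $A_C(x)=a+\mu e$ from large $\mu$, resolving degeneracy lexicographically. After finitely many steps, it either reaches $\mu=0$ and solves (AVI), or stops on a ray in a cell other than the first (Cao and Ferris 1996, §§2–3). Appendix A translates the second outcome into the original variables, as follows.

LEMMA 2.3. *Let $A$ be invertible on $\operatorname{lin}C$. If the method does not solve* (AVI)*, there are a vector $e\in-\operatorname{ri}K^D$, a face $F$, a point $z\in F$, a direction $\Delta z\in\operatorname{rec}F\setminus\operatorname{lin}C$, and numbers $\mu>0$, $\Delta\mu\ge0$ such that*

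$$a+\mu e-Az\in N_F,\qquad \Delta\mu\,e-A\Delta z\in N_F.\tag{1}$$

The next proof is the argument of Cao and Ferris, with Lemma 2.2 supplying a step that needs a hypothesis. Their proof treats the cone $-N_F$, there called $G_2$, as a face of $K^D$.

THEOREM 2.4. *If $C$ has no strip and $A$ is admissible for $C$, then the method processes* (AVI) *for every $a$ and every ray start.*

PROOF. Suppose that the method does not solve the problem, and take the data of Lemma 2.3. The cone $-N_F$ lies in $K^D$ and is orthogonal to $\operatorname{rec}F$. If $\Delta\mu>0$, then $\Delta z$ violates Definition 2.1(a) with $q=-\Delta\mu\,e$. Hence $\Delta\mu=0$ and $A\Delta z\in-N_F$.

Now $\operatorname{rec}F$ is a face of $K$. By Lemma 2.2, applied in $(\operatorname{lin}C)^\perp$, the cone $-N_F$ is a face of $K^D$. Definition 2.1(b) therefore gives $0\ne z'\in\operatorname{rec}F$ with $A^Tz'\in N_F$. Since $N_F\subset(\operatorname{lin}C)^\perp$ and $A$ is invertible on $\operatorname{lin}C$, we have $z'\notin\operatorname{lin}C$. Thus $\langle z',e\rangle<0$. For every $x\in C$,

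$$\langle z',Ax-a\rangle=\langle A^Tz',x-z\rangle-\langle z',a+\mu e-Az\rangle+\mu\langle z',e\rangle<0,$$

because the first term is nonpositive and the second vanishes. So (FS) has no solution. □

Polytopes and cones have no strips. Neither has $\{z\mid Bz\ge b\}$ if $B$ has at least $n$ rows and any $n$ rows are independent. Indeed, at most $n-1$ rows are then orthogonal to a given direction, and they determine at most one edge. On the other hand, a box has a strip as soon as one variable has exactly one finite bound and another has two distinct finite bounds.

For copositive-plus matrices one can take $z'=\Delta z$ in the proof above, without using Lemma 2.2. Corollary 4.5 of Cao and Ferris therefore stands on every polyhedron.

EXAMPLE 2.5. Let $C=\mathbb R_+\times[0,1]$, write $z=(t,y)$, and take

$$A=\begin{bmatrix}0&-1\\-1&1\end{bmatrix},\qquad Az-a=\left(\tfrac12-y,\ y-t-1\right).$$

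Here $K=\mathbb R_+\times\{0\}$. Definition 2.1(a) is immediate. Part (b) holds with $z'=z$, since $Az$ and $-A^Tz$ both lie in the smallest face $\{0\}\times\mathbb R$ of $K^D$. The origin is feasible. A solution must have $y\le\frac12$, which makes the second component of $Az-a$ negative and so forces $y=1$. There is no solution.

**3. Approximation by an orthant.** We now show that a pointed polyhedron resembles an orthant in suitable coordinates, closely enough that a quadratic program over it can evaluate a circuit. By Lemma A.1, we may change coordinates freely.

LEMMA 3.1. *Let $C\subset\mathbb R^n$ be pointed and $n$-dimensional. Let $F_0\subset\dots\subset F_n=C$ be faces with $\dim F_j=j$, and let $0<\eta\le1$. There are affine coordinates in which $F_j=\{z\in C\mid z_k=0\text{ for }k>j\}$,*

$$[\eta,1/\eta]^n\subset C\subset\mathbb R^n_+,\tag{2}$$

*and every nontrivial inequality in a given description of $C$ is a positive multiple of one of the form*

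$$z_j\ge\sum_{k>j}c_kz_k\qquad\text{or}\qquad 1\ge\sum_kc_kz_k,\qquad\text{with }\|c\|_1\le\eta^2.\tag{3}$$

*The coordinates can be computed in polynomial time.*

PROOF. For each $j\ge1$, choose an inequality that is tight on $F_{j-1}$ but not on all of $F_j$, and let $\zeta_j$ be its slack. Then $F_{j-1}=F_j\cap\{\zeta_j=0\}$. The linear parts of the $\zeta_j$ are triangular with respect to the chain of faces, so the $\zeta_j$ are affine coordinates. They are nonnegative on $C$.

An inequality that is not tight at $F_0$ can be written $1\ge\sum c_k\zeta_k$. One that is tight at $F_0$ is homogeneous. If its first nonzero coefficient has index $j$, evaluation at a point of $F_j\setminus F_{j-1}$ shows that it can be written $\zeta_j\ge\sum_{k>j}c_k\zeta_k$.

Put $\zeta_k=\lambda^kz_k$, where $0<\lambda\le1$. In the two cases, $c_k$ becomes $\lambda^kc_k$ and $\lambda^{k-j}c_k$. So (3) holds once $\lambda\|c\|_1\le\eta^2$ for all the original vectors $c$. Every point of $[\eta,1/\eta]^n$ satisfies (3), which proves (2). □

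A chain of faces through a given face can be found by linear programming. For a chain through a strip we need a little more.

LEMMA 3.2. *In Lemma 3.1, suppose that $F_2$ is a strip and $F_1$ is unbounded. Write $z=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $P$ be the projection of $C$ onto the $y$-space. The coordinates can be chosen, still in polynomial time, so that also*

(a) *$r:=(1,0)\in K$;*

(b) *$y_1\le\eta\sum_{i>1}y_i$ for all $(t,y)\in K$;*

(c) *$(t,y)\in C$ whenever $t\ge1$, $y\in P$ and $\|y\|_\infty\le1/\eta$.*

PROOF. Part (a) holds because $F_1=\mathbb R_+r$. The other unbounded edge of $F_2$ is parallel to $F_1$. In the coordinates $\zeta$, it is therefore cut out of $F_2$ by a defining inequality $1\ge\sum c_k\zeta_k$ with $c_1=0$ and $c_2>0$. On $K$ this gives $c_2\zeta_2\le\sum_{k>2}|c_k|\zeta_k$. Part (b) follows if we also require $\lambda|c_k|\le\eta c_2$ for all $k>2$.

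For (c), the inequalities not involving $t$ hold because $y\in P$. Each remaining inequality has the first form in (3) with $j=1$, or, by (a), the second form with $c_1<0$. Its left side is at least $1$ and its right side is at most $\eta$. □

Let $Q$ be a strictly lower triangular $N\times N$ matrix. For $b\in\mathbb R^N$, the equation

$$\xi=(b+Q\xi)_+$$

has a unique solution $\xi(b)$, computed one component at a time. We call this a *network* with $N$ *gates*. A function $h(s)$ is *computed* by the network if $b$ depends affinely on $s$ and $h$ is an affine function of $s$ and $\xi(b(s))$.

Set $T=I-Q$, $\omega=1+\max|Q_{ij}|$ and $\Lambda=N\omega^N$. For every $y$,

$$\|y-\xi(b)\|_1\le\Lambda\,\|y-(b+Qy)_+\|_\infty=\Lambda\,\|\min\{y,Ty-b\}\|_\infty.\tag{4}$$

Indeed, let $\varrho$ denote the last norm. The errors $E_i=|y_i-\xi_i(b)|$ satisfy $E_i\le\varrho+(\omega-1)\sum_{j<i}E_j$, whence $E_i\le\varrho\,\omega^{i-1}$. Taking $y=0$ and $y=\xi(b')$ in (4) gives

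$$\|\xi(b)\|_1\le\Lambda\|b\|_\infty,\qquad\|\xi(b')-\xi(b)\|_1\le\Lambda\|b'-b\|_\infty.\tag{5}$$

LEMMA 3.3. *Let $R\ge1$ and $\kappa=1/(32\Lambda N\omega^2(R+1))$. Let $D$ be a positive diagonal matrix with $D_{i+1,i+1}\le\kappa D_{ii}$, and put $S=D^{-1}T^TD$. Suppose that $y\ge0$, that $\min\{\|y\|_1,\|\xi(b)\|_1\}\le R$, and that $g=TSy-b$ satisfies*

$$g_i\ge-\kappa,\qquad y_ig_i\le\kappa^2\qquad\text{for all }i.\tag{6}$$

*Then $\|y-\xi(b)\|_1\le\frac1{16}$ and $\|Sy-\xi(b)\|_\infty\le\frac18$.*

PROOF. The entries of $S-I$ have absolute value at most $\kappa\omega$. Hence

$$\|Sy-y\|_\infty\le\kappa\omega\|y\|_1,\qquad\|g-(Ty-b)\|_\infty\le\kappa N\omega^2\|y\|_1.$$

By (6), $\|\min\{y,g\}\|_\infty\le\kappa$. Let $E=\|y-\xi(b)\|_1$, so that $\|y\|_1\le R+E$. Then (4) gives

$$E\le\Lambda\kappa N\omega^2(1+R+E)\le\tfrac1{32}+\tfrac1{64}E.$$

Thus $E\le\frac1{16}$, and $\|Sy-y\|_\infty\le\kappa\omega(R+1)\le\frac1{32}$. □

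Given a network and a number $\beta\ge1$, take $R=\Lambda\beta$, take $\kappa$ as above, and define

$$D=\operatorname{diag}(\kappa,\dots,\kappa^N),\qquad M=DTS=(DT)D^{-1}(DT)^T,\qquad\Gamma=(R+2)\sum_{i,j}|M_{ij}|+N\beta.\tag{7}$$

The matrix $M$ is symmetric and positive definite. Its eigenvalues are at least $\lambda_M=\det M/(\operatorname{tr}M)^{N-1}$. Put

$$\eta_0=\min\{1/(R+2),\ \lambda_M/(512N\Gamma)\}.$$

All these quantities are computable in polynomial time.

LEMMA 3.4. *Let $0<\eta\le\eta_0$, and let $P$ be a polyhedron with $[\eta,1/\eta]^N\subset P\subset\mathbb R^N_+$. If $\|b\|_\infty\le\beta$, then the minimizer $y$ over $P$ of $f(y)=\frac12\langle y,My\rangle-\langle Db,y\rangle$ satisfies $\|y-\xi(b)\|_1\le\frac18$.*

PROOF. Let $y^0$ minimize $f$ over $\mathbb R^N_+$. Since $\nabla f(y^0)=D(TSy^0-b)$, the optimality conditions and (5) allow us to apply Lemma 3.3. We get $\|y^0-\xi(b)\|_1\le\frac1{16}$, so $y^0+\eta\mathbf 1\in[\eta,R+2]^N\subset P$. On $[0,R+2]^N$ we have $\|\nabla f\|_1\le\Gamma$. Therefore

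$$\tfrac12\lambda_M\|y-y^0\|_2^2\le f(y)-f(y^0)\le f(y^0+\eta\mathbf 1)-f(y^0)\le\eta\Gamma,$$

and $\|y-y^0\|_1\le\frac1{16}$. □

Networks with a single input are known to encode NP-hard problems; see Froese, Grillo, Hertrich and Stargalla (2025, Theorem 9.1). We use the following version.

LEMMA 3.5. *From a 3-CNF formula with $k$ variables and $l$ clauses, one can construct in polynomial time a network with at most $k+3l$ gates computing a function $h:\mathbb R\to\mathbb R$ with these properties. If the formula is satisfiable, then $h(s)\ge1$ for some $s\in[1,2]$. Otherwise $h\le0$ everywhere.*

PROOF. Put $x_1=4s-6$ and $x_{i+1}=4|x_i|-6$. Give the $i$th variable the value $x_i$ and its negation the value $-x_i$. Let $h$ be the minimum, over the clauses, of the largest value of a literal in the clause. An absolute value, or a maximum or minimum of two terms, takes one gate.

If $h(s)>0$, the signs of the $x_i$ give a satisfying assignment. Conversely, $x\mapsto4|x|-6$ maps both $[1,2]$ and $[-2,-1]$ onto $[-2,2]$. Choosing $x_k,\dots,x_1$ backwards, we can realize any pattern of signs with all $|x_i|\in[1,2]$ and $s\in[1,2]$. □

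**4. Polyhedra with a strip.** All our counterexamples to solvability use matrices of one form.

LEMMA 4.1. *Let $K\subset\mathbb R_+\times\mathbb R^N_+$ be a polyhedral cone containing $r=(1,0)$. Let $M$ be positive definite, let $v>0$, and suppose that $\langle u-v,y\rangle\ge0$ for all $(t,y)\in K$. Then*

$$A=\begin{bmatrix}0&-v^T\\u&M\end{bmatrix}\tag{8}$$

*is a copositive $L$-matrix with respect to $K$, and $A+A^T$ has at most one negative eigenvalue.*

PROOF. For $z=(t,y)$,

$$\langle z,Az\rangle=t\langle u-v,y\rangle+\langle y,My\rangle.$$

This form is positive definite on the hyperplane $t=0$, which proves the last claim. On $K$ it is nonnegative, and it vanishes only on $\mathbb R_+r$. A vector $q\in\operatorname{ri}K^D$ is positive on $K\setminus\{0\}$, so Definition 2.1(a) holds.

For (b) we may assume $z=r$, and we take $z'=r$. The functionals $Ar=(0,u)$ and $-A^Tr=(0,v)$ are nonnegative on $K$, and both vanish there exactly on $\mathbb R_+r$. Every face of $K^D$ has the form $K^D\cap k^\perp$ with $k\in K$, so they lie in the same faces. □

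THEOREM 4.2. *For a nonempty polyhedron $C$, the following are equivalent:*

(a) *$C$ has no strip;*

(b) *the method processes* (AVI) *for every admissible $A$, every $a$ and every ray start;*

(c) *every feasible* (AVI) *on $C$ with an admissible matrix has a solution.*

PROOF. Theorem 2.4 shows that (a) implies (b), and (b) implies (c). Suppose that $C$ has a strip. By Lemma A.1 we may assume that $C$ is pointed and full-dimensional. Use the coordinates of Lemma 3.2 with $\eta=1$.

In (8), take $M=I$, $v=\mathbf 1$ and $u=(-1,3,\dots,3)$. Lemma 3.2(b) shows that Lemma 4.1 applies. With $a=-(0,u)$,

$$Az-a=\big(-\langle\mathbf 1,y\rangle,\ y+(t+1)u\big).$$

The origin is feasible. At a solution the first component is nonnegative, since $r\in K$, and so $y=0$. But for $z'=(t',y')\in F_2\setminus F_1$ we then get $\langle Az-a,z'-z\rangle=-(t+1)y_1'<0$. So (c) fails. □

The principal result of the paper shows how large the failure is on each polyhedron with a strip.

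THEOREM 4.3. *Let $C$ have a strip and essential dimension $n\ge3$. Let $h(s,\theta)$ be a function of two real variables computed by a network with at most $n-3$ gates. Then there are an admissible matrix $A$ and an affine map $\theta\mapsto a(\theta)$ such that, for every $\theta\in[-1,1]$, the problem with data $(A,a(\theta),C)$*

(a) *is feasible;*

(b) *has a solution if $h(s,\theta)\ge1$ for some $s\in[1,2]$;*

(c) *has no solution if $h(s,\theta)\le0$ for all $s\ge0$.*

*The matrix $A$ is copositive on $\operatorname{rec}C$, and $A+A^T$ has at most one negative eigenvalue. Both $A$ and $a(\cdot)$ can be computed in polynomial time from $C$, a strip of $C$, and the network.*

PROOF. By Lemma A.1, assume that $C\subset\mathbb R^n$ is pointed and full-dimensional. Let $N=n-1$, and pad the given network to $N-2$ gates.

*The network.* We form a network with $N$ gates and inputs $t\ge0$ and $\theta$. The first gate is $\xi_1=t_+=t$. Gates $2,\dots,N-1$ are the given ones, with $s$ replaced by $\xi_1$. Using (5), choose $\rho\ge3$ such that $\sum_{j<N}\xi_j\le\rho-1$ whenever $t\in[1,2]$ and $|\theta|\le1$. The last gate is

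$$\xi_N=\Big(\rho-h-\sum_{j<N}\xi_j\Big)_+,$$

where $h$ is expressed as an affine function of $\theta,\xi_1,\dots,\xi_{N-1}$. Finally, add the term $\xi_1-t$, which is zero, to the argument of every gate but the first. The vector $b$ of the new network is then

$$b(t,\theta)=b(0,\theta)-tw,\qquad w=(-1,1,\dots,1).$$

For fixed $\theta$ and all $t\ge0$,

$$\sigma(t):=\|\xi(b(t,\theta))\|_1=\max\Big\{\rho-h(t,\theta),\ \sum_{j<N}\xi_j\Big\}\ge t.\tag{9}$$

*The problem.* Let $\beta\ge\rho$ bound $\|b(t,\theta)\|_\infty$ for $0\le t\le\rho$ and $|\theta|\le1$. Form the quantities in (7), and put

$$\delta=\kappa^N/2,\qquad\eta=\min\{\eta_0,\ \kappa^{N+2}/(\rho+\Gamma)\}.$$

Note that $\eta\le\delta$ and $\rho+2\le R+2\le1/\eta$. Use the coordinates of Lemma 3.2 for this $\eta$. Define $A$ by (8) with $u=Dw$ and $v=\delta\mathbf 1$. On $K$,

$$\langle u-v,y\rangle\ge-y_1+\delta\sum_{i>1}y_i\ge0,$$

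so Lemma 4.1 gives the stated properties of $A$. Put $a(\theta)=(-\delta(\rho-\frac12),\,Db(0,\theta))$. Then $Az-a(\theta)=(g_0,Dg)$, where

$$g_0=\delta\big(\rho-\tfrac12-\langle\mathbf 1,y\rangle\big),\qquad Dg=My-Db(t,\theta).\tag{10}$$

Each step of this construction takes polynomial time.

*Proof of* (a). At $(t,0)\in C$ we have $g_0>0$ and $Dg=tu-Db(0,\theta)$. Since $\langle u,y'\rangle\ge\delta\|y'\|_1$ for $(t',y')\in K$, the vector $(g_0,Dg)$ lies in $K^D$ for large $t$.

*Proof of* (b). Let $h(t^*,\theta)\ge1$ with $t^*\in[1,2]$. By (9), $\sigma(t^*)\le\rho-1$ and $\sigma(\rho)\ge\rho$. Let $y(t)$ minimize $\frac12\langle y,My\rangle-\langle Db(t,\theta),y\rangle$ over the projection $P$ of $C$. It is continuous in $t$. By (2) and Lemma 3.4,

$$|\langle\mathbf 1,y(t)\rangle-\sigma(t)|\le\tfrac18\qquad\text{for }0\le t\le\rho.$$

Hence $\langle\mathbf 1,y(t)\rangle=\rho-\frac12$ for some $t\in[t^*,\rho]$. The point $(t,y(t))$ is in $C$ by Lemma 3.2(c). At this point $g_0=0$, and $\langle Dg,y'-y(t)\rangle\ge0$ for all $y'\in P$. It therefore solves (AVI).

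*Proof of* (c). Let $(t,y)$ be a solution. Since $r\in K$, we have $g_0\ge0$. Thus $\|y\|_1\le\rho-\frac12$, and also $g_0\le\rho$. Although $t$ may be large, $\langle\mathbf 1,u\rangle=-\kappa+\kappa^2+\dots+\kappa^N\le0$, so

$$\langle\mathbf 1,Dg\rangle=\langle\mathbf 1,My-Db(0,\theta)\rangle+t\langle\mathbf 1,u\rangle\le\Gamma.$$

For $y'\in[0,\rho+1]^N$, the point $(t+\eta,\,y'+\eta\mathbf 1)$ lies in $C$, by (2) and $r\in K$. Inserting it into (AVI) gives

$$\langle Dg,y'-y\rangle\ge-\eta(\rho+\Gamma)\ge-\kappa^{N+2}.$$

The choices $y'=y+\mathbf 1_i$ and $y'=y-y_i\mathbf 1_i$ yield $g_i\ge-\kappa^2$ and $y_ig_i\le\kappa^2$. By (10), $g=TSy-b(t,\theta)$, so Lemma 3.3 applies. It gives $\sigma(t)\le\rho-\frac12+\frac1{16}<\rho$. By (9), $h(t,\theta)>0$. □

COROLLARY 4.4. *For each large $n$, let $C_n$ be a rational polyhedron of essential dimension $n$, computable in time polynomial in $n$. Consider deciding, given $n$, $a$ and a matrix $A$ admissible for $C_n$, whether* (AVI) *has a solution.*

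(a) *If no $C_n$ has a strip, this can be done in polynomial time.*

(b) *If every $C_n$ has a strip that can be found in polynomial time, the problem is NP-hard. This remains so for feasible problems in which $A$ is copositive on $\operatorname{rec}C_n$ and $A+A^T$ has at most one negative eigenvalue. Under the exponential time hypothesis, no algorithm decides these problems in time $2^{o(n)}$ times a polynomial in the input length.*

PROOF. Part (a) follows from Theorem 2.4, since (FS) is a linear system. For (b), apply Theorem 4.3 to the function of Lemma 3.5, with $n=k+3l+3$. The hypothesis excludes time $2^{o(k+l)}$ for 3-CNF satisfiability (Impagliazzo, Paturi and Zane 2001). □

Solvability of any (AVI) is in NP, since one can guess the active constraints and solve a linear program. Part (b) applies, for example, to $\mathbb R^{n-1}_+\times[0,1]$, so a single upper bound takes us from Eaves' theorem to NP-hardness. There is also a lower bound that needs no complexity assumption.

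COROLLARY 4.5. *Let $C$ have a strip and essential dimension $n\ge4$. There are an admissible matrix $A$ and a segment of feasible right-hand sides $a$ in which the solvable ones form more than $2^{n-4}$ connected components.*

PROOF. Let $\phi(x)=2|x|-1$. For $k\ge1$, its $k$th iterate $\phi^k$ is computed by $k$ gates and takes the value $(-1)^j$ at $-1+2^{1-k}j$, for $j=0,\dots,2^k$. Apply Theorem 4.3 with $h(s,\theta)=\phi^{n-3}(\theta)$. □

As a bound valid for all such $C$, this is optimal up to a constant factor. The solvable right-hand sides are a union of one convex set per nonempty face, and $\mathbb R^{n-1}_+\times[0,1]$ has $3\cdot2^{n-1}$ nonempty faces.

**5. Nearly monotone and positive definite matrices.** So far the polyhedron was prescribed. We now prescribe the matrix and the recession cone instead. Fix a rational $\epsilon\in(0,1)$, and let

$$A_m=\begin{bmatrix}0&-v^T\\\mathbf 1&I\end{bmatrix},\qquad v=(1,\dots,1,1-\epsilon)\in\mathbb R^m.$$

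By Lemma 4.1, this is a copositive $L$-matrix with respect to $\mathbb R^{m+1}_+$. Multiplying its last row by $1-\epsilon$ makes it positive semidefinite, so on the orthant it gives only problems equivalent to monotone ones. For $\epsilon=0$ it would give monotone problems on every polyhedron.

THEOREM 5.1. *For each fixed rational $\epsilon\in(0,1)$, it is NP-hard to decide whether* (AVI) *with matrix $A_m$ has a solution, given $m$, $a$ and $C$ such that $\operatorname{rec}C=\mathbb R^{m+1}_+$ and the problem is feasible.*

PROOF. Start with the network of Lemma 3.5. Add a first gate $\xi_1=\tau_+$, replace $s$ by $\xi_1$, and add a last gate $\xi_N=h_+$. Add $\tau-\xi_1$ to the argument of every gate but the first. Then $b(\tau)=b(0)+\tau\mathbf 1$, and $\xi_N(b(\tau))=h(\tau)_+$ for $\tau\ge0$. Let $R=\Lambda(\|b(0)\|_\infty+2)$, and take $\kappa$ from Lemma 3.3.

Put $m=N+1$. The vectors $p_i=i\mathbf 1_{i+1}-\sum_{j\le i}\mathbf 1_j$, $i=1,\dots,N$, form an orthogonal basis of $\mathbf 1^\perp\subset\mathbb R^m$. With $\alpha=8mN\omega/\epsilon$ and $\alpha_i=\alpha\kappa^{i-N}$, introduce coordinates $(\tau,x)$ on $\mathbb R^m$ by

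$$y=-\tau\mathbf 1+\sum_i\alpha_ix_ip_i.$$

For every real $\lambda$,

$$\|y+\lambda\mathbf 1\|_2^2=m(\lambda-\tau)^2+\langle x,Dx\rangle,\qquad D=\operatorname{diag}\big(i(i+1)\alpha_i^2\big).\tag{11}$$

The ratios $D_{i+1,i+1}/D_{ii}$ are at most $3\kappa^2\le\kappa$. Define

$$P_0=\{y\mid Tx\ge b(\tau),\ \tau\le2\},\qquad P=\{y\in P_0\mid y\ge-\gamma\mathbf 1\},\qquad C=\mathbb R_+\times P,$$

where $\gamma=2+N^2\alpha_1(R+1)$. The bounds $y\ge-\gamma\mathbf 1$ hold whenever $0\le\tau\le2$ and $\|x\|_\infty\le R+1$.

As linear functions of $y$, $-\tau$ has all coefficients $1/m$, and each $x_j$ has coefficients of absolute value at most $1/\alpha$. So $(Tx)_i-\tau$ has coefficients at least $1/m-N\omega/\alpha>0$. Hence $\operatorname{rec}P=\mathbb R^m_+$.

Let $x(\tau)$ minimize $\langle x,Dx\rangle$ subject to $Tx\ge b(\tau)$, and let $\psi(\tau)$ be the minimum. The function $\psi$ is finite and convex on $\mathbb R$. The optimality conditions give $Dx(\tau)=T^T\pi(\tau)$, where $\pi(\tau)\ge0$ is complementary to $Tx(\tau)-b(\tau)$. Thus $x(\tau)=SD^{-1}\pi(\tau)$. Lemma 3.3, applied to the vector $D^{-1}\pi(\tau)$, shows that

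$$\|x(\tau)-\xi(b(\tau))\|_\infty\le\tfrac18\qquad\text{for }0\le\tau\le2.\tag{12}$$

By (11), the projection of $-\lambda\mathbf 1$ onto $P_0$ has coordinates $(\tau,x(\tau))$, where $\tau=\tau(\lambda)$ minimizes $m(\lambda-\tau)^2+\psi(\tau)$ over $\tau\le2$. This one-dimensional proximal map is continuous and nondecreasing, and equals $2$ for large $\lambda$. Since $2\langle\mathbf 1,\pi(0)\rangle\in\partial\psi(0)$, it vanishes at $\lambda_0=\langle\mathbf 1,\pi(0)\rangle/m$. We can compute $\lambda_0$ in polynomial time, because convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1979).

Let $y(t)$ be the projection of $-(\lambda_0+t)\mathbf 1$ onto $P_0$. As $t$ runs through $\mathbb R_+$, its coordinate $\tau$ runs through $[0,2]$. By (12), $y(t)\in P$, so it is also the projection onto $P$.

Put $\chi=\epsilon N\alpha/2$ and $a=(\chi,-\lambda_0\mathbf 1)$. A point $(t,y)\in C$ solves (AVI) exactly when $y=y(t)$ and $-\langle v,y\rangle\ge\chi$, with equality if $t>0$. By continuity, a solution exists if and only if $-\langle v,y(t)\rangle\ge\chi$ for some $t\ge0$. Now

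$$-\langle v,y\rangle=(m-\epsilon)\tau+2\chi x_N,$$

and the first term lies in $[0,\chi/2]$ when $0\le\tau\le2$. If the formula is satisfiable, (12) gives $x_N(\tau)\ge\frac78$ for some $\tau\in[1,2]$, and there is a solution. Otherwise $x_N(\tau)\le\frac18$ throughout $[0,2]$, and there is none.

Finally, the point $y$ with $\tau=0$ and $x=\xi(b(0))+\mathbf 1_N$ lies in $P$ and has $-\langle v,y\rangle>\chi$. So $A_m(t,y)-a>0$ for large $t$, and the problem is feasible. □

For positive definite matrices the method always succeeds, with $\mu$ decreasing monotonically to zero (Cao and Ferris 1996, Theorem 2.3). Their implementation chooses the ray start from the constraints alone. The next result shows that no shape of $C$ then prevents exponentially many steps.

THEOREM 5.2. *Let $C$ be any pointed polyhedron of dimension $n\ge2$, let $x_e$ be any vertex, and let $e\in\operatorname{int}N_C(x_e)$. There are a symmetric positive definite $A$ and a vector $a$ for which the method, started from $(x_e,e)$, passes through at least $2^{n-2}$ cells.*

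PROOF. We may work in $\operatorname{aff}C$. Extending $A$ by an identity block does not change the solutions for any right-hand side, and we shall use only those solutions. Consider the network with $N=n$ gates given by

$$\xi_1=(2-s)_+,\qquad x_1=\xi_1-1,\qquad\xi_{i+1}=(x_i)_+,\qquad x_{i+1}=4\xi_{i+1}-2x_i-1.$$

Here $b(s)=b(0)-s\mathbf 1_1$. With $\phi$ as in Corollary 4.5, $\xi_n=(\phi^{n-2}(1-s))_+$ on $[0,2]$. So $\xi_n$ alternates between $1$ and $0$ at $2^{n-2}+1$ values of $s$ in $[0,2]$.

Form (7) with $\beta=\|b(0)\|_\infty+3$, and let $\eta=\min\{\eta_0,\kappa^n/(16\Lambda)\}$. Append the redundant inequality $\langle-e,z-x_e\rangle\ge0$ to the description of $C$, and apply Lemma 3.1 with $F_0=\{x_e\}$. This inequality is tight at $F_0$ and not on $F_1$. In the new coordinates, therefore, $-e=\gamma(\mathbf 1_1-c)$ with $\gamma>0$ and $\|c\|_1\le\eta^2$.

Take $A=M$ and $a=Db(0)$. For $\mu=s\kappa/\gamma$ with $0\le s\le2$,

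$$a+\mu e=D\big(b(s)+s\kappa D^{-1}c\big),\qquad\|s\kappa D^{-1}c\|_\infty\le1/(8\Lambda).$$

By Lemma 3.4 and (5), the unique solution $z(\mu)$ for this right-hand side satisfies $\|z(\mu)-\xi(b(s))\|_1\le\frac14$. Thus $z_n(\mu)$ is alternately at least $\frac34$ and at most $\frac14$ at $2^{n-2}+1$ points, and it has at least $2^{n-2}$ affine pieces. The method traces $z(\mu)$ for all $\mu\ge0$, and each cell accounts for at most one piece. □

The orthant has only $2^n$ cells, so a bound valid for every $C$ cannot be improved by more than a factor of four.

**6. Conclusions.** Eaves' theorem on $L$-matrices extends from the orthant to exactly those polyhedra that have no strip. Every other polyhedron carries feasible, unsolvable problems with admissible matrices, and in high dimension it encodes satisfiability. Requiring the recession cone to be an orthant and the matrix to be nearly monotone does not remove the hardness. Our reductions use numbers of polynomial length but large magnitude, so we have not shown strong NP-hardness.

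**Appendix A. Coordinates and lineality.** We justify the reductions used above.

LEMMA A.1. (a) *For invertible $G$, the substitution $z=z_0+Gx$ replaces $(A,a,C)$ by*

$$\big(G^TAG,\ G^T(a-Az_0),\ G^{-1}(C-z_0)\big),$$

*and a normal vector $e$ by $G^Te$. Solutions and feasible points correspond. Admissibility, copositivity, symmetry and the inertia of $A+A^T$ are preserved.*

(b) *Let $C=C_0\times\mathbb R^k\times\{0\}$ with $C_0$ pointed, let $A=A_0\oplus I\oplus I$, and let $a=(a_0,0,0)$. The problem is feasible, or solvable, exactly when the problem $(A_0,a_0,C_0)$ is. If $A_0$ is admissible, or copositive on the recession cone, so is $A$.*

PROOF. In (a), $K$ becomes $G^{-1}K$ and $K^D$ becomes $G^TK^D$. These maps preserve faces, relative interiors, lineality spaces and the pairing of the two cones.

In (b), $K^D=(\operatorname{rec}C_0)^D\times\{0\}\times\mathbb R^l$ for the appropriate $l$. In (AVI), (FS) and both systems of Definition 2.1, the last two blocks of $z$ must therefore vanish. The first block satisfies the corresponding system for $C_0$. In Definition 2.1(b), take $z'=(z_0',0,0)$. □

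By choosing bases, any polyhedron can be brought to the form in (b), with $C_0$ a full-dimensional copy of $C\cap(\operatorname{lin}C)^\perp$. This takes polynomial time.

PROOF OF LEMMA 2.3. We use the reductions of Cao and Ferris (1996, §3). Let $W$ and $V$ be orthonormal basis matrices for $\operatorname{lin}C$ and its orthogonal complement. Set

$$Z=W(W^TAW)^{-1}W^T,\quad U=(I-ZA)V,\quad\tilde A=V^TAU,\quad\tilde a=V^T(I-AZ)a.$$

The equality constraints are parametrized as $y_e+Y\bar z$, where $Y^TY=I$. The method runs on a pointed polyhedron $\bar C$ with $C=V(y_e+Y\bar C)+\operatorname{lin}C$. Its data are $\bar A=Y^T\tilde AY$, $\bar a=Y^T(\tilde a-\tilde Ay_e)$, and a ray start $(x_e,\bar e)$.

Suppose that it stops on the ray $(x+\theta\Delta x,\ \mu+\theta\Delta\mu)$, $\theta\ge0$, in the cell of a face $\bar F\ne\{x_e\}$. Then $\mu>0$ and $\Delta\mu\ge0$. The projection of $x+\theta\Delta x$ onto $\bar C$ has the form $\bar z_\theta=\bar z+\theta\Delta\bar z\in\bar F$, and

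$$\bar a+(\mu+\theta\Delta\mu)\bar e-\bar A\bar z_\theta=x+\theta\Delta x-\bar z_\theta\in N_{\bar F}.\tag{13}$$

If $\Delta\bar z=0$, then $\Delta x=\Delta\mu\,\bar e$, so $\Delta\mu>0$ and $\bar e\in N_{\bar F}$. This forces $\bar F=\{x_e\}$. Hence $\Delta\bar z\ne0$.

Put $z_\theta=Za+U(y_e+Y\bar z_\theta)$, $e=VY\bar e$, and $F=V(y_e+Y\bar F)+\operatorname{lin}C$. Both $Z$ and $U-V$ take values in $\operatorname{lin}C$. Thus $z_\theta\in F$, and $\Delta z=UY\Delta\bar z$ lies in $\operatorname{rec}F\setminus\operatorname{lin}C$. From $W^TAU=0$ and $W^TAZ=W^T$ we obtain

$$a-Az_\theta=V\big(\tilde a-\tilde A(y_e+Y\bar z_\theta)\big).$$

Since $N_F=\{Vq\mid Y^Tq\in N_{\bar F}\}$, (13) gives $a+(\mu+\theta\Delta\mu)e-Az_\theta\in N_F$ for all $\theta\ge0$. Setting $\theta=0$ gives the first inclusion in (1). Dividing by $\theta$ and letting $\theta\to\infty$ gives the second. Finally, $e$ vanishes on $\operatorname{lin}C$ and is negative on $K\setminus\operatorname{lin}C$, so $-e\in\operatorname{ri}K^D$. □
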